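\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=0.92in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\U}{\mathcal U}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Reweighted rank]{Reweighted Rank and the Task-Information--State Frontier at Every Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An encoder must compress a state for one of $m$ linear tasks, knowing only which of $K$ groups contains the task. Katende determined the required dimension at zero error. At positive error his bounds differ by a factor of up to $\sqrt m$ in the tolerance. We make this factor logarithmic for every task family. Let $\rho_\tau(C)$ be the largest number of singular values above $\tau$ in a convex reweighting of the tasks in $C$, and let $\Rcal_K(\tau)=\min_{|\Pcal|\le K}\max_{C\in\Pcal}\rho_\tau(C)$. For every $\eps\ge0$, the optimal dimension satisfies
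\[
\Rcal_K(\eps)\le p^*_{K,\eps}\le \Rcal_K\Bigl(\frac{\eps}{c\log 2m}\Bigr),
\]
with $c$ universal. The exact frontier is the case $\eps=0$. If any fixed fraction of extra coordinates is allowed, the factor falls to $O(\sqrt{\log 2m})$, and this order is optimal. Linear encoders cannot achieve either bound. As a consequence, the manifold, Bernstein and Hilbert numbers of every operator $\ell_2^n\to\ell_\infty^m$ agree at each index up to a factor $O(\log 2m)$.
\end{abstract}

\maketitle

\section{Problem and reweighted rank}

An encoder that runs before its task is known has to serve every task that is still possible. Katende \cite{Katende} asked how a short advance message about the task trades against the number of coordinates that must be stored. He answered the question completely for exact recovery. Exact rank, however, is unstable under perturbation, and most uses of a compressed state tolerate some error. We study the same trade-off at an arbitrary tolerance.

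The model is that of \cite{Katende}. The tasks are linear maps $T_u:\R^n\to\R^{r_u}$ indexed by $\U=\{1,\dots,m\}$, and the state lies in the Euclidean unit ball $\B$. An advice alphabet of size $K$ defines a partition $\Pcal$ of $\U$ into at most $K$ cells. The encoder sees the cell and the decoder sees the task. With $p$ coordinates, the best error on a cell $C$ is
\[
E_p(C)=\inf_{\phi,\{\psi_u\}}\ \sup_{x\in\B}\ \max_{u\in C}|T_ux-\psi_u(\phi(x))|,
\]
where $\phi:\B\to\R^p$ and $\psi_u:\R^p\to\R^{r_u}$ are continuous and $|\cdot|$ is the Euclidean norm. Let $p^*_{K,\eps}$ be the least $p$ for which some such partition has $E_p(C)\le\eps$ in every cell. For the stack $T_Cx=(T_ux)_{u\in C}$, the two main theorems of \cite{Katende} give
\begin{equation}\label{eq:old}
p^*_{K,0}=\min_{|\Pcal|\le K}\max_{C\in\Pcal}\rank(T_C),
\qquad
\frac{\sigma_{p+1}(T_C)}{\sqrt{|C|}}\le E_p(C)\le\sigma_{p+1}(T_C).
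\end{equation}
Katende also shows that both inequalities can be equalities, and he asks for sharper frontiers under structural assumptions on the tasks.

No such assumption is needed if the tasks are weighted before they are stacked. Let $\Delta_C$ be the set of probability vectors on $C$, and put
\[
T_{C,w}\,x=(\sqrt{w_u}\,T_ux)_{u\in C},
\qquad
\beta_j(C)=\max_{w\in\Delta_C}\sigma_j(T_{C,w}).
\]
The \emph{reweighted rank} and its partition value are
\[
\rho_\tau(C)=\#\{j:\beta_j(C)>\tau\},
\qquad
\Rcal_K(\tau)=\min_{|\Pcal|\le K}\max_{C\in\Pcal}\rho_\tau(C).
\]
Uniform weights and the bound $w_u\le1$ give $\sigma_j(T_C)/\sqrt{|C|}\le\beta_j(C)\le\sigma_j(T_C)$. In particular, $\rho_0(C)=\rank(T_C)$.

Our main result, Theorem~\ref{thm:frontier}, extends the partition law in \eqref{eq:old} to every tolerance, with rank replaced by reweighted rank. It rests on the estimate
\[
\beta_{p+1}(C)\le E_p(C)\le c\log(2|C|)\,\beta_{p+1}(C).
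\]
The index is the same on both sides, no spectral decay is assumed, and the factor does not depend on $n$, $p$ or the output dimensions. With $(1+\eta)p$ coordinates the factor becomes $O_\eta(\sqrt{\log 2|C|})$, which is optimal. The proof first builds encoders that use too many coordinates and then removes the surplus by a topological argument.

\section{Encoders for one advice cell}

Logarithms are natural, and $c$ denotes universal constants that may change between occurrences. We begin with the lower bound, which is a weighted form of the classical Borsuk--Ulam argument \cite{DHM}.

\begin{lemma}[Reweighted lower bound]\label{lem:lower}
For every cell $C$ and every $p\ge0$, we have $E_p(C)\ge\beta_{p+1}(C)$.
\end{lemma}

\begin{proof}
We may assume $p<n$. Fix $w\in\Delta_C$ and an encoder $\phi$. The span of the top $p+1$ right singular vectors of $T_{C,w}$ contains a unit vector $x$ with $\phi(x)=\phi(-x)$. Some task has $|T_ux|\ge|T_{C,w}x|\ge\sigma_{p+1}(T_{C,w})$. Its decoder errs by at least $|T_ux|$ at $x$ or at $-x$.
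\end{proof}

For the rest of the section fix $C$ and write
\[
q=|C|,\qquad \ell=\lceil\log 2q\rceil,\qquad N(x)=\max_{u\in C}|T_ux|,\qquad M_w=\sum_{u\in C}w_uT_u^\top T_u .
\]
We use $M_w$ for all nonnegative weights, and $\bar w$ denotes the uniform probability vector. For a symmetric matrix $A$, put $A[x]=\ip{Ax}{x}$. An encoder may first project onto $(\ker T_C)^\perp$, so for upper bounds we assume that $N$ is a norm. Then $M_w\succ0$ whenever all weights are positive, and
\[
\theta_0=0,\qquad \theta_j=\beta_j(C)^{-2}\quad(1\le j\le n)
\]
is a finite nondecreasing sequence.

A \emph{polyhedron} is a finite union of simplices. We also use the following \emph{dimension count} \cite[\S2.8]{BCR}. Consider a semialgebraic system in a parameter vector and some unknowns. Suppose that the unknowns range over a set of dimension less than $r$, and that for each value of the unknowns the solving parameters form an affine subspace of codimension $r$ or the empty set. Then for almost every parameter the system has no solution.

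\subsection{Fibers and quotients}

For a norm $\nu$ on a Euclidean space $H$ with Euclidean unit ball $\B_H$, define
\[
D_d(\nu)=\inf_{\phi:\B_H\to\R^d\text{ continuous}}\ \sup\{\nu(x-x'):\phi(x)=\phi(x')\}.
\]
This is nonincreasing in $d$. Given a subspace $V\subseteq\R^n$, we write $a=\dim V$, $H=V^\perp$, and $Q$ for the orthogonal projection onto $H$. The quotient norm on $H$ is $N_V(x)=\min_{y\in V}N(x-y)$. Note that $N_V(Q\xi)\le N(\xi)$ for all $\xi\in\R^n$. The next facts are standard; compare \cite{DKLT}.

\begin{lemma}[Fibers, polyhedra and quotients]\label{lem:fibers}\leavevmode
\begin{enumerate}
\item[(a)] If $D_d(\nu)<\delta$, there are continuous maps $\phi:\B_H\to\R^d$ and $\psi:\R^d\to H$ with $\nu(x-\psi\phi(x))<\delta$ on $\B_H$, such that $\psi\phi$ takes values in a polyhedron $P\subseteq\B_H$ of dimension at most $d$. In particular, $E_d(C)\le D_d(N)$.
\item[(b)] If a continuous map $g$ from $\B_H$ to a polyhedron of dimension at most $d$ in $H$ satisfies $\nu(x-g(x))\le\delta$, then $D_{2d+1}(\nu)\le2\delta$.
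\item[(c)] $D_{a+d}(N)\le2D_d(N_V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $\phi$ with fibers of $\nu$-diameter less than $\delta$. By compactness, $\nu(x-x')<\delta$ whenever $\phi(x)$ and $\phi(x')$ are close enough. Cover $\phi(\B_H)$ by finitely many sufficiently small, nonempty, relatively open sets $O_i$, with each point in at most $d+1$ of them. Choose $x_i\in\phi^{-1}(O_i)$ and a subordinate partition of unity $\chi_i$. Put $\psi=\sum_i\chi_ix_i$ and extend it by Tietze's theorem. When $\nu=N$, the task decoders are $T_u\psi$.

(b) Compose $g$ with an embedding of the polyhedron in $\R^{2d+1}$.

(c) Apply (a) to $N_V$ with $\delta>D_d(N_V)$. For each $x\in\B$, some $y\in V$ satisfies $N(x-\psi\phi(Qx)-y)<\delta$. This condition is open in $x$ and convex in $y$, so a partition of unity gives a continuous choice $y(x)$. Encode $x$ by $(\phi(Qx),y(x))$.
\end{proof}

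Let $a\le j<n$ and $\alpha>0$. Call $(V,j,\alpha)$ \emph{admissible} if, for every $w\in\Delta_C$, there is a subspace of $\R^n$ of dimension $n-j$ on which
\[
M_w[\xi]\le\alpha^2|Q\xi|^2 .
\]
If all weights are positive, $Q$ is injective on this subspace.

\begin{lemma}[Deflation]\label{lem:deflate}
For each $0\le a<n$ there is a subspace $V_a$ of dimension $a$ with the following property. If $a\le j<n$ and $\theta_{j+1}-\theta_a\ge\alpha^{-2}$, then $(V_a,j,\alpha)$ is admissible. If moreover $j=a$, then $D_a(N)\le4\alpha$.
\end{lemma}

\begin{proof}
Take $V_0=\{0\}$. Admissibility then follows from the definition of $\beta_{j+1}$. For $a\ge1$, let $w^*$ attain $\beta_a$ and let $V_a$ be spanned by the top $a$ eigenvectors of $M_{w^*}$. Thus $M_{w^*}\succeq\theta_a^{-1}(I-Q)$. Put $t=\theta_a/\theta_{j+1}<1$. For any $w\in\Delta_C$, the definition of $\beta_{j+1}$ gives a subspace of dimension $n-j$ on which
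\[
tM_{w^*}[\xi]+(1-t)M_w[\xi]\le\theta_{j+1}^{-1}|\xi|^2 .
\]
The first term is at least $\theta_{j+1}^{-1}|(I-Q)\xi|^2$. Hence $M_w[\xi]\le|Q\xi|^2/(\theta_{j+1}-\theta_a)$ on that subspace.

Now let $j=a$ and $x\in H$. For positive $w$, the map $Q$ sends this subspace onto $H$, so $\inf_{y\in V_a}M_w[x-y]\le\alpha^2|x|^2$. The bound extends to all $w\in\Delta_C$, because $(1-s)M_w\preceq M_{(1-s)w+s\bar w}$ for $0<s<1$. The minimax theorem gives
\[
N_{V_a}(x)^2=\max_{w\in\Delta_C}\inf_{y\in V_a}M_w[x-y]\le\alpha^2|x|^2 .
\]
So $D_0(N_{V_a})\le2\alpha$, and Lemma~\ref{lem:fibers}(c) applies.
\end{proof}

\subsection{Two encoders with surplus coordinates}

The first encoder multiplies the dimension by four. It uses the theorem of Pajor and Tomczak-Jaegermann \cite{PTJ} in its dual form: for every seminorm $\nu$ on $\R^n$ and every $p\ge1$, there is a subspace $W$ of dimension at most $p$ with
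\begin{equation}\label{eq:ptj}
\inf_{y\in W}\nu(x-y)\le c\,p^{-1/2}\,\mathbb E\,\nu(\mathbf g)\qquad(x\in\B),
\end{equation}
where $\mathbf g$ is a standard Gaussian vector.

\begin{lemma}[Multiplicative surplus]\label{lem:mult}
For $0\le p<n$, we have $D_{4p}(N)\le c\sqrt\ell\,\beta_{p+1}$.
\end{lemma}

\begin{proof}
Since $D_0(N)=2\beta_1$, we may assume $p\ge1$, $n>4p$ and $\beta_{p+1}=1$. Let $M$ maximize
\[
\Psi(M)=\sum_{i\le2p}\log(1+\lambda_i(M))
\]
over $\{M_w:w\in\Delta_C\}$, with eigenvalues in decreasing order. Let $V$ be spanned by the top $2p$ eigenvectors of $M$ and the top $p$ eigenvectors of $M_{\bar w}$. We claim that
\begin{equation}\label{eq:decay}
\sigma_i(T_uQ)^2\le\min\{q,\,28p/i\}\qquad(u\in C,\ 1\le i\le p).
\end{equation}
The bound $q$ follows from $T_u^\top T_u\preceq qM_{\bar w}$ and $\lambda_{p+1}(M_{\bar w})\le1$.

For the other bound, suppose $\sigma=\sigma_i(T_uQ)>0$. Let $L=U^\top T_u$, where the columns of $U$ are the top $i$ left singular vectors of $T_uQ$. Then $L^\top L\preceq T_u^\top T_u$ and $LQL^\top\succeq\sigma^2I_i$. Let $B$ be the truncation of $M$ to its top $2p-i$ eigenvectors. Then $(I+B)^{-1}\succeq Q$. Since $\lambda_{p+1}(M)\le1$, we also have $\log\det(I+B)\ge\Psi(M)-i\log2$.

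Put $t=i/(2p)\le1/2$. The competitor $(1-t)M+tT_u^\top T_u$ dominates $(1-t)(B+tL^\top L)$, which has rank at most $2p$. Maximality therefore gives
\begin{align*}
\Psi(M)&\ge2p\log(1-t)+\log\det(I+B)+\log\det\bigl(I_i+tL(I+B)^{-1}L^\top\bigr)\\
&\ge-2i+\Psi(M)-i\log2+i\log(1+t\sigma^2).
\end{align*}
Thus $t\sigma^2\le2e^2-1<14$, which proves \eqref{eq:decay}.

Let $L_u$ be the rank-$p$ singular-value truncation of $T_uQ$. Then $\|T_uQ-L_u\|\le\sigma_{p+1}(T_u)\le1$. By \eqref{eq:decay},
\[
\|L_u\|^2\le28p,\qquad
\|L_u\|_F^2\le28\int_0^p\min\{q,p/s\}\,ds=28p(1+\log q).
\]
For $\nu(x)=\max_u|L_ux|$, Gaussian concentration yields
\[
\mathbb E\,\nu(\mathbf g)\le\max_u\|L_u\|_F+\sqrt{2\log q}\,\max_u\|L_u\|\le c\sqrt{p\ell}.
\]
By \eqref{eq:ptj} and a partition of unity, there is a continuous $y:\B\to W$ with $\nu(x-y(x))\le c\sqrt\ell$. The code $((I-Q)x,y(x))$ has at most $4p$ coordinates. Two states with the same code satisfy $x-x'=Q(x-x')$, so $N(x-x')\le\nu(x-x')+2\le c\sqrt\ell$.
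\end{proof}

The remaining constructions use a smooth majorant of $N^2$. For $\gamma>0$, put
\[
f_u(x)=|T_ux|^2+\gamma,\qquad F=\Bigl(\sum_{u\in C}f_u^\ell\Bigr)^{1/\ell},\qquad \omega_u=(f_u/F)^{\ell-1}>0 .
\]
Then $N^2\le F$ and $F(0)\le e\gamma$. H\"older's inequality gives $\sum_u\omega_u\le q^{1/\ell}\le e$. Moreover,
\begin{equation}\label{eq:F}
\nabla F(x)=2M_{\omega(x)}x,\qquad 0\preceq\tfrac12\nabla^2F(x)\preceq(2\ell-1)M_{\omega(x)}.
\end{equation}
Indeed, the derivatives in a direction $\xi$ are $F'=\sum_u\omega_uf_u'$ and
\[
F''=2M_\omega[\xi]+(\ell-1)\Bigl(\sum_u\omega_u\frac{(f_u')^2}{f_u}-\frac{(F')^2}{F}\Bigr).
\]
The bracket is nonnegative by Cauchy--Schwarz, since $\sum_u\omega_uf_u=F$. It is at most $4M_\omega[\xi]$, since $(f_u')^2\le4f_u|T_u\xi|^2$.

The second encoder stores a short list of weight vectors that depend on the state. Its surplus depends only on the size of the cell.

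\begin{lemma}[Additive surplus]\label{lem:add}
If $(V,j,\alpha)$ is admissible, then $D_{j-a+2q\ell}(N_V)\le9\ell\alpha$.
\end{lemma}

\begin{proof}
Put $\mu=1/(4\ell\alpha^2)$ and choose $\gamma$ so that $\ell\mu F(0)\le1$. Given $x\in\B_H$, start from $z_0=x$ and $S_0=\mu M_{\bar w}$. For $i=1,\dots,\ell$, let $\xi_i\in\R^n$ minimize
\[
|z_{i-1}-Q\xi|^2+S_{i-1}[\xi]+\mu F(\xi),
\]
and set
\[
z_i=z_{i-1}-Q\xi_i,\qquad \omega^i=\omega(\xi_i),\qquad S_i=S_{i-1}+\mu M_{\omega^i}.
\]
The objective is strongly convex, so all these quantities are continuous in $x$. Comparison with $\xi=0$ gives $|z_i|^2+\mu N(\xi_i)^2\le|z_{i-1}|^2+\mu F(0)$. Hence $\sum_iN(\xi_i)^2\le2/\mu$, and
\begin{equation}\label{eq:prox}
N_V(x-z_\ell)\le\sum_iN(\xi_i)\le\sqrt{2\ell/\mu}=\sqrt8\,\ell\alpha .
\end{equation}

By \eqref{eq:F}, stationarity reads $z_i=S_i\xi_i$. Define $A_i=QS_i^{-1}|_H$. Then
\[
z_{i-1}=(I+A_i)z_i,\qquad A_{i-1}\succeq A_i\succ0,\qquad A_i^{-1}[y]=\min\{S_i[\xi]:Q\xi=y\},
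\]
where the last identity is the Schur complement formula. The weights in $S_\ell$ are positive, and their sum is at most $\mu(1+e\ell)\le\alpha^{-2}$. By admissibility, $A_\ell^{-1}[y]\le|y|^2$ on an $(n-j)$-dimensional subspace of $H$. So the positive part $\Pi$ of $A_\ell^{-1}-I$ has rank at most $j-a$.

This rank bound holds for every list of $\ell$ nonnegative weight vectors with sums at most $e$, and $\Pi$ is a semialgebraic function of the list. The unit vectors in the ranges of all these matrices therefore form a set of dimension less than $j-a+q\ell$. By the dimension count, some linear map $G:H\to\R^{j-a+q\ell}$ annihilates none of them. Encode $x$ by
\[
(\omega^1,\dots,\omega^\ell,\ G\Pi z_\ell)\in\R^{j-a+2q\ell}.
\]

Suppose $x$ and $x'$ have the same code, and let $y_i=z_i-z_i'$. The matrices $A_i$ agree for the two states, so $y_{i-1}=(I+A_i)y_i$ and $\Pi y_\ell=0$. Thus $y_\ell$ lies in the spectral subspace of $A_\ell$ with eigenvalues at least $1$, and $(A_\ell-I)[y_\ell]\ge0$.

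Whenever $(A_i-I)[y_i]\ge0$, we have $\ip{y_{i-1}}{y_i}\ge2|y_i|^2$, so $|y_{i-1}|\ge2|y_i|$. Also, since $(\lambda-1)(1+\lambda)^2\ge4(\lambda-1)$ for $\lambda\ge0$,
\[
(A_{i-1}-I)[y_{i-1}]\ge(A_i-I)[(I+A_i)y_i]\ge4(A_i-I)[y_i]\ge0 .
\]
Downward induction gives $|y_\ell|\le2^{-\ell}|y_0|\le2^{1-\ell}$. Finally, $S_\ell[\xi]\ge(\mu/q)N(\xi)^2$ and $4^\ell\ge2q$, so
\[
N_V(y_\ell)^2\le\frac q\mu A_\ell^{-1}[y_\ell]\le\frac q\mu|y_\ell|^2\le\frac2\mu=8\ell\alpha^2 .
\]
Together with \eqref{eq:prox}, this gives $N_V(x-x')\le3\sqrt8\,\ell\alpha\le9\ell\alpha$.
\end{proof}

\subsection{Removing the surplus}

We next move a polyhedron into one of about half its dimension. The motion follows directions that change the tasks very little, and the next lemma chooses these directions continuously. It is a parametrized version of the walk with orthogonal Hessian steps used by Subag \cite{Subag}.

\begin{lemma}[A field of cheap directions]\label{lem:field}
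Let $(V,j,\alpha)$ be admissible, and let $Z\subset H$ be a polyhedron with $\dim Z\le n-j-4$. For every $\eta>0$ there is a continuous $v:Z\to H$ with
\[
N_V(v(z))\le\sqrt{6\ell}\,\alpha,\qquad \bigl||v(z)|-1\bigr|\le\eta,\qquad |\ip{v(z)}{z}|\le\eta .
\]
\end{lemma}

\begin{proof}
We first prove a selection principle. Let $B_z$, $z\in Z$, be a Lipschitz family of symmetric matrices, each with at least $r>\dim Z$ negative eigenvalues. Then there is a Lipschitz map $\xi$ with $B_z[\xi(z)]<0$.

To see this, let $B_z^-$ be the projection of $-B_z$ onto the positive semidefinite cone. It is Lipschitz in $z$, and its $r$th eigenvalue has a positive lower bound on $Z$. Take a $\delta$-net of $Z$ with $O(\delta^{-\dim Z})$ points. If $\zeta\in\B$ lies in some $\ker B_z^-$, then $|B_{z'}^-\zeta|=O(\delta)$ at a net point $z'$. The set of such $\zeta$ has volume $O(\delta^{r-\dim Z})$ for every $\delta$, so it is null. For any other $\zeta\in\B$, take $\xi(z)=B_z^-\zeta$.

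Now choose $\gamma$ with $F(0)\le\alpha^2$, a large integer $J$, and $\tau=J^{-1/2}$. We construct Lipschitz maps $x_i:Z\to\R^n$, starting from $x_0=0$. Given $x_i=x_i(z)$, consider
\[
B_z[\xi]=M_{\omega(x_i)}[\xi]-3\alpha^2|Q\xi|^2
+\tau^{-4}\bigl(\ip{\nabla F(x_i)}{\xi}^2+\ip{Qx_i}{\xi}^2+\ip z\xi^2\bigr).
\]
Since $\sum_u\omega_u\le e<3$, the sum of the first two terms is negative definite on a subspace of dimension $n-j$. So $B_z$ has at least $n-j-3>\dim Z$ negative eigenvalues. Select $\xi_i(z)$ with $B_z[\xi_i]<0$. Necessarily $Q\xi_i\ne0$. Normalize to $|Q\xi_i|=1$ and put $x_{i+1}=x_i+\tau\xi_i$.

Then $M_{\omega(x_i)}[\xi_i]\le3\alpha^2$, and each of the three inner products is at most $2\alpha\tau^2$ in absolute value. On the compact set $\{F\le6\ell\alpha^2\}$ the matrices $M_{\omega(x)}$ are uniformly positive definite. While $x_i$ lies in this set, $|\xi_i|$ is therefore bounded, and Taylor's formula with \eqref{eq:F} gives
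\begin{gather*}
F(x_{i+1})\le F(x_i)+(6\ell-3)\alpha^2\tau^2+O(\tau^3),\\
|Qx_{i+1}|^2=|Qx_i|^2+\tau^2+O(\tau^3),\qquad \ip z{x_{i+1}}=\ip z{x_i}+O(\tau^3).
\end{gather*}
The implied constants do not depend on $i$, $z$ or $J$. For large $J$, induction keeps $F(x_i)\le6\ell\alpha^2$ for all $i\le J$, and $v=Qx_J$ has the required properties.
\end{proof}

The following lemma is an engulfing argument in the spirit of Stallings \cite{Stallings}. Its second inequality charges each displacement to a loss of Euclidean norm. This lets repeated applications share one error budget.

\begin{lemma}[Dimension halving]\label{lem:halve}
Let $(V,j,\alpha)$ be admissible, and let $P\subset H$ be a polyhedron of dimension at most $d$. Let $d'$ be an integer with
\[
d'\ge j-a+3,\qquad 2d'\ge d+2 .
\]
For every $\eta>0$ there are a continuous map $g$ from $P$ into a polyhedron of dimension at most $d'$ in $H$, and a function $s:P\to[0,\infty)$, such that
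\begin{equation}\label{eq:halve}
N_V(y-g(y))\le\sqrt{6\ell}\,\alpha\,s(y)+\eta,\qquad |g(y)|^2\le|y|^2-s(y)^2+\eta .
\end{equation}
\end{lemma}

\begin{proof}
Identify $H$ with $\R^h$, where $h=n-a$. We may assume $d'<h$ and $\eta<1$. Let $P$ lie in the open ball of radius $R$ about the origin. We write $o(1)$ for errors that our choices can make uniformly as small as we wish.

\emph{Step 1: the set to be avoided.}
For small $\delta>0$, let $Z$ consist of the points of $[-R-2,R+2]^h$ with at least $d'+1$ coordinates in $\delta(\mathbb Z+\frac12)$. It is the intersection of the cube with finitely many affine subspaces of dimension $h-d'-1\le n-j-4$, which we call \emph{flats}.

It suffices to find a continuous $g:P\to H\setminus Z$ that satisfies \eqref{eq:halve} with errors $o(1)$. Indeed, $g(P)$ is then a compact subset of the cube that misses $Z$. So for some $0<\varrho<\delta/2$, each of its points has at most $d'$ coordinates within $\varrho$ of $\delta(\mathbb Z+\frac12)$. Apply to each coordinate the continuous function that rounds to the nearest point of $\delta\mathbb Z$ outside these $\varrho$-intervals and is affine on each of them. The result lies in the $d'$-skeleton of the grid, and each point has moved by at most $\delta\sqrt h$.

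\emph{Step 2: general position.}
Take $v$ from Lemma~\ref{lem:field} and approximate it on $Z$ by a polynomial map $H\to H$. Put
\[
\Gamma(z,t)=z+tv(z),\qquad Z_0=\{z\in Z:\Gamma(z,t)\in P\text{ for some }t\ge0\}.
\]
We claim that after adding an arbitrarily small affine map to $v$, and translating $P$ by an arbitrarily small vector $b$, the following hold for every $z\in Z_0$.
\begin{enumerate}
\item[(G1)] The line $\Gamma(z,\R)$ is disjoint from $\Gamma(z',\R)$ for every $z'\in Z\setminus\{z\}$.
\item[(G2)] If $z$ lies in two flats, possibly equal, with direction spaces $X$ and $X'$, then for every $t'\in\R$ the derivative of $\Gamma$ at $(z,t')$ is injective on $(X+X')\times\R$.
\end{enumerate}
These perturbations contribute only $o(1)$ to \eqref{eq:halve}.

Fix two flats and the affine hull $Y$ of a simplex of the original $P$. The parameters are $b$ and the affine map. A failure of (G1) gives a solution of
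\[
z+tv(z)=y+b,\qquad z+t'v(z)=z'+t''v(z'),
\]
with $z\ne z'$ in the two flats and $y\in Y$. The unknowns have dimension at most $2(h-d'-1)+d+3<2h$. The second equation forces $(t',t'')\ne(0,0)$. An affine map can take arbitrary values at two distinct points, and $b$ occurs only in the first equation. Hence the system imposes $2h$ independent affine conditions on the parameters.

A failure of (G2) gives a solution of
\[
z+tv(z)=y+b,\qquad \xi+t'Dv(z)\xi+\lambda v(z)=0,
\]
with $z$ in both flats and $(\xi,\lambda)$ a unit vector of $(X+X')\times\R$. The unknowns have dimension at most
\[
\dim(X\cap X')+\dim(X+X')+d+2=2(h-d'-1)+d+2<2h .
\]
The second equation forces $(t'\xi,\lambda)\ne0$. An affine map can have any value and any derivative at $z$, so there are again $2h$ independent conditions. The dimension count proves the claim. From now on $P$ and $v$ denote the perturbed objects.

\emph{Step 3: a flow along the lines.}
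On $Z$ we have $|v|=1+o(1)$ and $\ip{v(z)}z=o(1)$. So $\Gamma(z,t)\in P$ forces $t\le R+1$, and $Z_0$ is compact. If $Z_0$ is empty, then $P$ misses $Z$, and we take $g(y)=y$ and $s=0$. Otherwise put $J=[-1,R+2]$.

For some relatively open neighborhood $U$ of $Z_0$ in $Z$, the restriction of $\Gamma$ to $U\times J$ has a Lipschitz inverse. If not, there are pairs of distinct points of $Z\times J$, converging to two points of $Z_0\times J$, whose difference quotients under $\Gamma$ tend to zero. The two limits have the same image. They coincide by (G1) and because $v\ne0$. Passing to a subsequence, the pairs lie over two fixed flats, and their normalized differences converge to a unit vector of $(X+X')\times\R$. The derivative of $\Gamma$ annihilates this vector, contrary to (G2).

Consequently $\Gamma(z,t)\mapsto-v(z)$ is a Lipschitz vector field on $\Gamma(U\times J)$. Extend it coordinatewise to a Lipschitz field on $H$, with flow $\Phi_s$. Uniqueness for ordinary differential equations gives
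\begin{equation}\label{eq:flow}
\Phi_s(\Gamma(z,t))=\Gamma(z,t-s)\qquad(z\in U,\ \ t\in J,\ \ t-s\in J).
\end{equation}

\emph{Step 4: pushing $P$ past $Z$.}
Let $P_0$ be the compact set of points of $P$ of the form $\Gamma(z,t)$ with $z\in Z_0$ and $t\ge0$. It contains $P\cap Z$, and $t=t(y)$ is a continuous function on it. Fix a small $\tau\in(0,1)$. Extend $t(y)+\tau$ to a continuous function $P\to[0,R+2]$. Multiply it by a continuous cutoff with values in $[0,1]$ that equals $1$ on $P_0$ and vanishes outside a thin neighborhood of $P_0$. Call the product $s(y)$, and put $g(y)=\Phi_{s(y)}(y)$.

By uniform continuity and \eqref{eq:flow}, we can make the neighborhood so thin that every triple $(y,s(y),g(y))$ with $s(y)>0$ is as close as we wish to a triple
\[
\bigl(\Gamma(z,t),\ s,\ \Gamma(z,t-s)\bigr),\qquad z\in Z_0,\quad 0\le t\le R+1,\quad 0\le s\le t+\tau .
\]
For such a triple, the displacement has $N_V$-norm $sN_V(v(z))\le\sqrt{6\ell}\,\alpha s+o(1)$, and
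\[
|\Gamma(z,t)|^2-|\Gamma(z,t-s)|^2=s(2t-s)+o(1)\ge s^2-2\tau s+o(1).
\]
Since $\tau$ is small, this proves \eqref{eq:halve}.

It remains to show that $g$ misses $Z$. Suppose $g(y)\in Z$. If $s(y)=0$, then $y\in P\cap Z\subseteq P_0$, where $s\ge\tau$. So $s(y)>0$, and $g(y)$ is close to $\Gamma(Z_0\times J)$. By (G1), this compact set is disjoint from the compact set $Z\setminus U$. For a thin enough cutoff, it follows that $z'=g(y)$ lies in $U$. Reversing the flow in \eqref{eq:flow} gives $y=\Gamma(z',s(y))$. Thus $y\in P_0$ and $t(y)=s(y)$. This contradicts $s(y)=t(y)+\tau$.
\end{proof}

Embedding a polyhedron in Euclidean space doubles its dimension. We make room for this by choosing a quotient in which the polyhedron needs less than half of the remaining coordinates.

\begin{proposition}[Descent to a prescribed dimension]\label{prop:descent}
Let $p<n$ and $\theta_{p+1}=1$. Let $0\le a_0\le p$ satisfy $\theta_{a_0}\le1/4$, and let $d\ge p-a_0$. Suppose that $D_d(N_{V_a})\le\delta$ whenever $a_0\le a\le p$ and $\theta_a\le1/2$. Then for every integer $k\ge0$,
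\[
D_{p+k}(N)\le4\delta+c\sqrt{\ell\Lambda},\qquad \Lambda=\log\Bigl(2+\frac d{k+1}\Bigr).
\]
\end{proposition}

\begin{proof}
While $a_i\le p$, define
\[
b_i=p+k-a_i,\qquad \kappa_i=\lfloor b_i/9\rfloor,\qquad j_i=\min\{p,a_i+\kappa_i\},\qquad a_{i+1}=j_i+1 .
\]
The sequence ends at $a_L=p+1$. Since $9(\kappa_i+1)\ge b_i+1$, we have $b_{i+1}+1\le\frac89(b_i+1)$ for $i\le L-2$. Also $b_0\le d+k$ and $b_{L-1}\ge k$. Hence $L\le c\Lambda$.

The values $\theta_{a_i}$ rise from at most $1/4$ to $1$. So some $i<L$ has
\[
\theta_{a_i}\le\frac12,\qquad \theta_{j_i+1}-\theta_{a_i}\ge\frac1{4L}.
\]
Fix this $i$, drop the subscript, and put $V=V_a$. By Lemma~\ref{lem:deflate}, both $(V,p,\sqrt2)$ and $(V,j,2\sqrt L)$ are admissible. If $\kappa=0$, then $j=a$, and the same lemma gives $D_{p+k}(N)\le8\sqrt L$, which suffices.

Suppose $\kappa\ge1$. Put $d_t=2+2^t(\kappa+1)$, and let $t_0\ge0$ be least with $d_{t_0}\ge d$. Since $\kappa+1\ge(k+1)/9$, we have $t_0\le c\Lambda$. Note that
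\[
2d_t=d_{t+1}+2,\qquad d_t\ge j-a+3\ \ (t\ge0),\qquad d_t\ge b+3\ge p-a+3\ \ (t\ge4).
\]
Lemma~\ref{lem:fibers}(a) maps $\B_H$ into a polyhedron in $\B_H$ of dimension at most $d_{t_0}$, with $N_V$-displacement at most $\delta+o(1)$. Apply Lemma~\ref{lem:halve} to pass from dimension $d_{t+1}$ to $d_t$, for $t=t_0-1,\dots,0$. For $t\ge4$ use the triple $(V,p,\alpha_t)$ with $\alpha_t=\sqrt2$. For $t\le3$ use $(V,j,\alpha_t)$ with $\alpha_t=2\sqrt L$.

Follow one point through these maps, and let $s_t$ be its value of $s$ at step $t$. The second inequality in \eqref{eq:halve} telescopes to $\sum_ts_t^2\le1+o(1)$. By Cauchy--Schwarz, the total displacement is at most
\[
\delta+\sqrt{6\ell}\sum_t\alpha_ts_t+o(1)\le\delta+\sqrt{6\ell(2t_0+16L)}+o(1).
\]
The final polyhedron has dimension at most $\kappa+3$. Parts (b) and (c) of Lemma~\ref{lem:fibers} give $D_{a+2\kappa+7}(N)\le4\delta+c\sqrt{\ell\Lambda}$. Finally, $a+2\kappa+7\le a+9\kappa\le p+k$.
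\end{proof}

\section{Frontiers at every tolerance}

The two encoders and the descent combine to determine the error of each cell up to a logarithm.

\begin{theorem}[Reweighted singular-value law]\label{thm:cell}
There is a universal constant $c$ such that, for every cell $C$ and all integers $p,k\ge0$,
\begin{equation}\label{eq:cell}
\boxed{\beta_{p+1}(C)\le E_p(C)\le c\log(2|C|)\,\beta_{p+1}(C)}
\end{equation}
and
\begin{equation}\label{eq:slack}
\boxed{E_{p+k}(C)\le c\sqrt{\log(2|C|)\,\log\Bigl(2+\frac p{k+1}\Bigr)}\ \beta_{p+1}(C).}
\end{equation}
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. If $p\ge\rank(T_C)$, the error is zero. Otherwise reduce to the case where $N$ is a norm, and rescale so that $\beta_{p+1}=1$. By Lemma~\ref{lem:fibers}(a), it suffices to bound $D_p(N)$ and $D_{p+k}(N)$.

Restricting the encoder of Lemma~\ref{lem:mult} to $\B_H$ gives $D_{4p}(N_V)\le c\sqrt\ell$ for every subspace $V$. Proposition~\ref{prop:descent} with $a_0=0$ and $d=4p$ proves \eqref{eq:slack}.

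For \eqref{eq:cell}, put $r=2q\ell$ and note that $\log(2+2r)\le c\ell$. If $p<r$, use \eqref{eq:slack} with $k=0$. If $p\ge r$, put $a_0=p+1-r$ and distinguish two cases.

If $\theta_{a_0}>1/4$, then $(\{0\},p-r,2)$ is admissible by Lemma~\ref{lem:deflate}. Lemma~\ref{lem:add} gives $D_p(N)\le18\ell$.

If $\theta_{a_0}\le1/4$, consider any $a\in[a_0,p]$ with $\theta_a\le1/2$. Then $(V_a,p,\sqrt2)$ is admissible and $p-a<r$, so Lemma~\ref{lem:add} gives $D_{2r}(N_{V_a})\le13\ell$. Proposition~\ref{prop:descent} with $d=2r$ and $k=0$ gives $D_p(N)\le c\ell$.
\end{proof}

Optimizing the advice gives the main result.

\begin{theorem}[Task-information--state frontier at every tolerance]\label{thm:frontier}
For every family of $m$ linear tasks, every $1\le K\le m$ and every $\eps\ge0$,
\begin{equation}\label{eq:frontier}
\boxed{\Rcal_K(\eps)\le p^*_{K,\eps}\le\Rcal_K\Bigl(\frac{\eps}{c\log2m}\Bigr).}
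\end{equation}
Moreover, for every $\eta>0$,
\begin{equation}\label{eq:frontierslack}
\boxed{p^*_{K,\eps}\le(1+\eta)\,\Rcal_K\Bigl(\frac{\eps}{c\sqrt{\log(2m)\log(2+1/\eta)}}\Bigr).}
\end{equation}
\end{theorem}

\begin{proof}
We have $\rho_\tau(C)\le p$ if and only if $\beta_{p+1}(C)\le\tau$. A partition with $E_p(C)\le\eps$ in every cell therefore has $\rho_\eps(C)\le p$ in every cell, which proves the lower bound.

For either upper bound, let $\tau$ be the displayed threshold and take a partition attaining $p=\Rcal_K(\tau)$. Each cell has $\beta_{p+1}(C)\le\tau$ and $|C|\le m$. Now \eqref{eq:cell} gives \eqref{eq:frontier}. For \eqref{eq:frontierslack}, apply \eqref{eq:slack} with $k=\lfloor\eta p\rfloor$, so that $p/(k+1)\le1/\eta$.
\end{proof}

At $\eps=0$ the two ends of \eqref{eq:frontier} coincide and give Katende's exact law. At positive tolerance the lower bound is always at least the one obtained from \eqref{eq:old}. The dependence on $m$ in \eqref{eq:frontierslack} cannot be improved, even if the dimension is multiplied by a large constant.

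\begin{proposition}[The factor $\sqrt{\log m}$ is necessary]\label{prop:sharp}
For every $m\ge5$ there is a family of $m$ scalar tasks with the following property at $\eps=1/4$. If $A,\Gamma>0$ and $p^*_{1,\eps}\le A\,\Rcal_1(\eps/\Gamma)$, then
\[
\Gamma\ge\frac14\sqrt{\frac{\lfloor\log_5m\rfloor}{A}} .
\]
\end{proposition}

\begin{proof}
Let $n=\lfloor\log_5m\rfloor$. The unit sphere of $\R^n$ has a $\frac12$-net of at most $5^n$ points. List it as $v_1,\dots,v_m$, with repetitions, and put $T_ux=\ip{v_u}x$. Every unit vector has $\max_u|T_ux|\ge1/2$. By Borsuk--Ulam, $E_p(\U)\ge1/2$ for $p<n$, so $p^*_{1,1/4}=n$. Each $M_w$ with $w\in\Delta_\U$ has trace one, so $\Rcal_1(\tau)\le\tau^{-2}$. Hence $n\le16A\Gamma^2$.
\end{proof}

Theorem~\ref{thm:cell} can also be read as a comparison of widths. For a linear map $S:\ell_2^n\to Y$, the manifold number $\delta_p(S)$ is the best uniform error on $\B$ of a continuous approximation to $S$ that factors continuously through $\R^p$. The Bernstein number is $b_p(S)=\sup_{\dim W=p+1}\min_{x\in W,\,|x|=1}\|Sx\|$. The Hilbert number $h_p(S)$ is the supremum of $\sigma_{p+1}(BS)$ over contractions $B:Y\to\ell_2$.

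\begin{corollary}[Widths at the same index]\label{cor:widths}
Let $Y$ be an $\ell_\infty$-sum of $m$ Euclidean spaces, for example $Y=\ell_\infty^m$. Every linear map $S:\ell_2^n\to Y$ satisfies
\[
h_p(S)\le b_p(S)\le\delta_p(S)\le c\log(2m)\,h_p(S)\qquad(0\le p<n).
\]
\end{corollary}

\begin{proof}
The first two inequalities are classical; see \cite{DHM,Ullrich}. Write $S=(T_u)_{u\in\U}$, so that $\delta_p(S)=E_p(\U)$. Each map $(y_u)\mapsto(\sqrt{w_u}\,y_u)$ is a contraction from $Y$ to a Euclidean space. Thus $\beta_{p+1}(\U)\le h_p(S)$, and \eqref{eq:cell} applies.
\end{proof}

\section{Three demonstrations of reweighted rank}

\subsection{Repeated and silent tasks: the earlier extremes become exact}

Katende attains the lower end of the bracket in \eqref{eq:old} with $q$ copies of one operator $L$. He attains the upper end with one copy of $L$ and $q-1$ zero operators. Both families have $E_p=\sigma_{p+1}(L)$. Both also have $\beta_{p+1}=\sigma_{p+1}(L)$, since all the weight may be placed on one copy of $L$. So the reweighted lower bound is exact on the two examples that force the $\sqrt q$ gap for the unweighted stack.

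\subsection{Orthogonal tasks: a knapsack law}

Suppose the row spaces of the tasks are mutually orthogonal. The nonzero singular values of $T_{C,w}$ are then the nonzero numbers $\sqrt{w_u}\,\sigma_i(T_u)$. Task $u$ contributes at least $j_u\ge1$ of them above $\tau>0$ exactly when $w_u>\tau^2\sigma_{j_u}(T_u)^{-2}$. Therefore
\[
\rho_\tau(C)=\max\Bigl\{\sum_{u\in C}j_u:\ 0\le j_u\le\rank(T_u),\ \sum_{u:\,j_u\ge1}\sigma_{j_u}(T_u)^{-2}<\tau^{-2}\Bigr\}.
\]
At zero tolerance the ranks add. At positive tolerance the tasks compete for a budget $\tau^{-2}$.

For the coordinate tasks $T_ux=x_u$ on $\R^m$, this gives
\[
\Rcal_K(\tau)=\min\{\lceil m/K\rceil,\ \lceil\tau^{-2}\rceil-1\}.
\]
When $m^{-1/2}\le\eps<1$, the bracket in \eqref{eq:old} yields only $0\le p^*_{K,\eps}\le\lceil m/K\rceil$. Theorem~\ref{thm:frontier} determines $p^*_{K,\eps}$ within a factor $O(\log2m)$.

\subsection{Linear encoders: the square-root loss remains}

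Take $q$ coordinate tasks on $\R^q$, with $q$ even, and any linear encoder with $p=q/2$ coordinates. The orthogonal projection onto its kernel has trace at least $q/2$. So some unit vector in the kernel has a coordinate of size at least $1/\sqrt2$, and every decoder has error at least $1/\sqrt2$. On the other hand, $\beta_{p+1}=(p+1)^{-1/2}$. This classical example shows that linear encoders, including every truncated singular-value decomposition, can exceed $\beta_{p+1}$ by a factor of at least $\sqrt q/2$. Theorem~\ref{thm:cell} therefore requires nonlinear encoders.

\section{Relation to earlier work and what is new}

The model, the reduction from advice to partitions, and the bounds \eqref{eq:old} are due to Katende \cite{Katende}. The per-cell error is a manifold width in the sense of DeVore, Howard and Micchelli \cite{DHM}. Its relation to approximation by polyhedra is in \cite{DKLT}. Bounding a uniform error below by a weighted Euclidean error is a standard device, and we claim no novelty for Lemma~\ref{lem:lower}. Fair principal component analysis \cite{Fair} also seeks one representation for several objectives, but it uses linear projections and variance criteria.

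The closest general comparison we know is Ullrich's theorem \cite{Ullrich}. For an operator on a Hilbert space, it bounds the error of the best rank-$p$ approximation, and hence $\delta_p$, by $\sqrt{e(p+1)}\,h_p$. The order $\sqrt p$ is optimal for linear approximation. Corollary~\ref{cor:widths} replaces it by $\log2m$ for continuous approximation of $m$ tasks, which is a gain once $p\gg\log^2 2m$. For smaller $p$, Lemma~\ref{lem:deflate} gives $E_p\le4\sqrt{p+1}\,\beta_{p+1}$, because one of the first $p+1$ increments of $\theta$ is at least $\theta_{p+1}/(p+1)$. For other source bodies, Siegel \cite{Siegel} shows that Bernstein widths can decay faster than manifold widths.

Several tools are borrowed. Determinant maximization and the mixing of extremal contractions appear in \cite{Ullrich} and the work cited there. Lemma~\ref{lem:mult} rests on \cite{PTJ}, and for scalar tasks its Gaussian step is a form of the Carl--Pajor inequality \cite{CarlPajor}. Lemma~\ref{lem:add} uses proximal steps, Lemma~\ref{lem:field} adapts the walk of \cite{Subag}, and Lemma~\ref{lem:halve} adapts engulfing \cite{Stallings}. We claim as new the upper bounds in Theorems~\ref{thm:cell} and~\ref{thm:frontier}. In particular, we know of no earlier logarithmic comparison that holds at the same index for all task families.

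\section{Limits and conclusion}

Reweighted rank describes the retained state at every tolerance, and it reduces to stacked rank at tolerance zero. With any fixed fraction of spare coordinates, the worst-case loss in tolerance has order exactly $\sqrt{\log m}$. With no spare coordinate, its order lies between $\sqrt{\log m}$ and $\log m$, and we have not closed that gap.

We have not optimized the constants, so for small cells the upper bound in \eqref{eq:old} may be numerically better. One weight vector and one singular-value decomposition certify a lower bound for a cell, but we give no efficient algorithm for the best weights or the best partition. The encoders produced by the descent are continuous, with no control on their modulus of continuity. Whether numerically stable encoders achieve \eqref{eq:frontier} is open.

\end{document}
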